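# How Many Participants Can a Nuisance Model Memorize? Sharp Limits on the Robustness of Two-Stage Estimation in Micro-Randomized Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Qian (2024) estimate causal excursion effects on longitudinal functional outcomes in two stages that use the same data. They describe the estimator as robust to the choice of the first-stage regression. We determine how far this robustness extends. Consider $n$ independent participants with $J$ arbitrarily dependent decision points each. Let the first stage come from a bounded class with pseudo-dimension $d$ at each minute, and $d_0\le n$ at each decision point and minute. Under regularity conditions, and for a prespecified spline space of dimension $K\le n$ across decision points, the first stage adds a squared error of order at most $(K+d)/(nJ)+d_0^2/n^2$. Least squares attains this order in the worst case.

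We also find the exact constant for long trials with fair-coin randomization, full availability and no moderator. For every two-valued class of unit range and finite VC dimension, the worst-case mean displacement of the estimate is $\{m+o(1)\}/n$ when $n\to\infty$ and $nK/J\to0$. The integer $m$ counts the independent thresholds in the class and is a version of op-dimension from model theory. The class can reproduce every treatment assignment of $m$ participants. The probability that one of its members correlates, at a fixed level, with the assignments of $m+1$ participants is exponentially small in $J$.

## 1 Introduction

A micro-randomized trial (MRT) usually has few participants and many randomizations. HeartSteps had 37 participants and up to 210 decision points for each, and every decision point can be paired with 60 minute-level step counts. A data set with so many rows invites flexible covariate adjustment. How much flexibility is safe depends on whether the rows, the randomizations or the participants determine the sample size.

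Our question comes from Yu and Qian (2024), who model the causal excursion effect (CEE) of Boruvka et al. (2018) with two time indices. They regress the outcome on the history and then fit splines to the residuals. For fixed trial length they obtain the squared error rate $K_n/n+\rho_n^2$, where $K_n$ is the number of basis functions and $\rho_n$ the approximation error. They describe consistency as unaffected by the covariates and the method used in the first stage. However, a participant's later covariates can record earlier assignments. A regression fitted to the whole trial can use them to reconstruct those assignments and absorb part of the effect.

Existing MRT theory excludes this behavior by sample splitting (Shi and Dempsey, 2023), or by Donsker and convergence conditions at a fixed trial length (Cheng et al., 2026). With one observation per participant, a first stage with $d$ covariates is known to produce a bias of order $d/n$ (Cattaneo et al., 2019). With many observations per participant, one can apply the maximal inequality of Chernozhukov et al. (2014) to whole trajectories. When $K=1$ and $d=d_0$, this gives the upper bound in the abstract up to logarithmic factors. It gives neither a lower bound nor a constant.

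The other close literature concerns a single adaptive sequence. There, uniform martingale laws of large numbers are characterized by sequential complexities (Rakhlin et al., 2015), with sharp rates for binary classes in terms of Littlestone dimension (Alon et al., 2021). This dimension is infinite exactly when the class contains arbitrarily long threshold patterns (Shelah, 1990; Alon et al., 2019). These bounds are therefore vacuous even for one split on a continuous covariate. Tu et al. (2024) study many independent trajectories, for linear least squares under a small-ball condition.

We give two results. Theorems 1 and 2 determine the worst-case error caused by a bounded first stage, up to constant factors and jointly in the trial size and the dimensions of the class. Theorems 3 and 4 treat each fixed class separately. For a two-valued VC class in a long, balanced trial, they identify the exact number of participants the class can memorize. This number is the depth of the "independent orders" patterns of Shelah (1990), which underlie the op-dimension of Guingona and Hill (2015). The single-sequence theory distinguishes only whether it is zero or positive. We know of no earlier statistical characterization of its value.

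Section 2 gives an example. Sections 3 and 4 set up the model and the estimator. Section 5 states the theorems, Section 6 applies them to familiar learners, and Section 7 discusses their scope. Proofs are in the Supplementary Material below.

## 2 A HeartSteps-Sized Example

Let the assignments $A_{ij}$ be fair coins, and write $e_{ij}=2A_{ij}-1$. Let the outcome at every minute $t$ be $Y_{ijt}=e_{ij}/2$. The effect is 1, the regression of the outcome on the history is 0, and the unadjusted estimator makes no error.

Suppose the analyst adjusts for one covariate, a baseline level plus a discounted dose:
$$x_{ij}=U_i+\sum_{k<j}2^{-k}e_{ik}.$$
The $U_i$ are independent and uniform on $\{3,6,\dots,3n^3\}$. They are distinct with probability at least $1-1/(2n)$, and we work on that event. The first stage $\hat h$ is the exact least squares step function with at most $3s$ jumps, where $s\le n$. This class contains the true regression.

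The sign of $x_{i,J+1}-x_{ij}$ is $e_{ij}$. Hence jumps at $U_i-1$, $x_{i,J+1}$ and $U_i+1$ fit participant $i$ perfectly while predicting zero for everyone else. Doing this for $s$ participants lowers the residual sum of squares by $sJ/4$ at each minute. The values of $\hat h$ are cell means, so its own reduction equals $\sum_{i,j}Y_{ijt}\hat h(x_{ij})$. The estimated average effect is therefore
$$\frac4{nJ}\sum_{i,j}Y_{ijt}\{Y_{ijt}-\hat h(x_{ij})\}\le1-\frac sn .$$

At the dimensions of HeartSteps there are 466,200 rows. Yet 12 splits remove more than a tenth of the effect, and 111 splits remove all of it. Lengthening the trial changes neither statement.

## 3 Preliminaries

### 3.1 Notation and Observed Data

Participants $i\in[n]=\{1,\dots,n\}$ are independent and identically distributed. At decision point $j\in[J]$, the history $H_{ij}$ contains all earlier observations, the availability indicator $I_{ij}$ and the moderators $S_{ij}$. An available participant receives treatment $A_{ij}=1$ with known probability $p_{ij}=p_j(H_{ij})$. The outcomes $Y_{ijt}$, $t\in[T]$, are recorded before the next decision point. Dependence within a participant is unrestricted.

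We write $|\cdot|$ for the Euclidean norm and $\|Z\|_2=(EZ^2)^{1/2}$. The positive constants $c$ and $C$ may change from line to line. For measurability, all spaces are standard Borel and all function classes are countable. In the examples, rational parameters suffice.

### 3.2 Causal Effects and Identification

The CEE contrasts treatment with no treatment at decision point $j$, when earlier treatments follow the trial protocol. We assume consistency, positivity and sequential ignorability, under which
$$\mathrm{CEE}(j,t,S_{ij})=E\{E(Y_{ijt}\mid H_{ij},A_{ij}=1)-E(Y_{ijt}\mid H_{ij},A_{ij}=0)\mid S_{ij},I_{ij}=1\}.$$

## 4 The Two-Stage Estimator and Its Nuisance Class

**Assumption 1 (Additive model).** The CEE equals
$$g_\beta(j,t,s)=f_0(s)^\top\beta_0+f_1(s)^\top\beta_1(j)+f_2(s)^\top\beta_2(t),$$
where $f_0,f_1,f_2$ are known feature vectors.

We use the norm $\|\beta\|^2=|\beta_0|^2+J^{-1}\sum_j|\beta_1(j)|^2+T^{-1}\sum_t|\beta_2(t)|^2$. Let $\Theta$ be a prespecified linear space of such triples, for example splines satisfying the identifying constraints. Put $\rho=\min_{\theta\in\Theta}\|\theta-\beta\|$. Let $\mathbb G\subset\mathbb R^J$ be the span of the constants and of all components of $\theta_1$, $\theta\in\Theta$. Write $K=\dim\mathbb G$, and let $\Pi$ be the orthogonal projection onto $\mathbb G$.

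For a function $\eta$, let $\hat\beta(\eta)$ minimize
$$\sum_{i,j,t}I_{ij}W_{ij}\big[Y_{ijt}-\eta(j,t,H_{ij})-(A_{ij}-\tilde p_{ij})g_\theta(j,t,S_{ij})\big]^2$$
over $\theta\in\Theta$. Here $\tilde p_{ij}=\tilde p_j(S_{ij})\in(0,1)$ and $W_{ij}=A_{ij}\tilde p_{ij}/p_{ij}+(1-A_{ij})(1-\tilde p_{ij})/(1-p_{ij})$. The estimator of Yu and Qian is $\hat\beta(\hat\eta)$, with $\hat\eta$ fitted on the same data. Its *displacement* from the unadjusted estimator is
$$\Delta=\hat\beta(\hat\eta)-\hat\beta(0).$$
Define the bilinear form $Q_n(\theta,\theta')=(nJT)^{-1}\sum_{i,j,t}I_{ij}W_{ij}(A_{ij}-\tilde p_{ij})^2g_\theta g_{\theta'}$.

**Assumption 2 (Regularity).** The number of features, their absolute values and $EY_{ijt}^2$ are bounded by constants. At available times, $p_{ij}$ is bounded away from 0 and 1. Both $K$ and $\dim\Theta$ are at most $n$. For a constant $\kappa>0$, $EQ_n(\theta,\theta)\ge2\kappa\|\theta\|^2$ on $\Theta$.

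The dimension restriction follows, for large $n$, from the condition $K_n\log K_n/n\to0$ of Yu and Qian.

### 4.1 Complexity of the First Stage

The pseudo-dimension of a class is the VC dimension of its subgraphs. The two time indices lead to two such dimensions.

**Assumption 3 (First stage).** The fit $\hat\eta$ is any data-dependent member of a nonrandom class of $[-\frac12,\frac12]$-valued functions. For each $t$, the sections $\eta(\cdot,t,\cdot)$ have pseudo-dimension at most $d$ and number at most $2^L$, where $L=\infty$ is allowed. For each $(j,t)$, the sections $\eta(j,t,\cdot)$ have pseudo-dimension at most $d_0$. These integers satisfy $1\le d_0\le n$ and $d_0\le d\le\min(L,Jd_0)$.

Other bounded ranges can be handled by rescaling. Fitting a separate model at each minute changes none of $d$, $d_0$ and $L$. Fitting one at each decision point can raise $d$ to $Jd_0$.

**Definition (Order dimension).** A class $\mathcal H$ of functions on $\mathcal X$ has $q$ *independent thresholds* if there are levels $r_u<r_u'$, $u\in[q]$, with the following property. For every $k$, there are points $x_{ub}$, $(u,b)\in[q]\times[k]$, and functions $h_a\in\mathcal H$, $a\in\{0,\dots,k\}^q$, such that
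$$h_a(x_{ub})\ge r_u'\ \text{ if }b\le a_u,\qquad h_a(x_{ub})\le r_u\ \text{ if }b>a_u.$$
The *order dimension* $m$ is the largest such $q$, or zero if there is none.

This is a real-valued form of the patterns that characterize op-dimension (Guingona and Hill, 2015, Lemma 1.23 of the arXiv version). Taking $k=1$ shows that $m$ is at most the pseudo-dimension.

### 4.2 Balanced Trials

We call a trial and its analysis *balanced* if $I_{ij}=1$, $p_{ij}=\tilde p_{ij}=1/2$, and there is no moderator, so that $f_0=f_1=f_2=1$. In this case we identify the components by centering. The space $\Theta$ is the product of $\mathbb R$, the mean-zero part of $\mathbb G$, and a space of mean-zero functions of $t$, with $\dim\Theta\le n$. Then $Q_n(\theta,\theta)=\|\theta\|^2/4$.

A *unit-effect trial* is a balanced trial with $Y_{ijt}=A_{ij}-1/2$, as in Section 2. It satisfies Assumptions 1 and 2, with $\rho=0$ and $\hat\beta(0)=\beta$.

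## 5 Asymptotic Theory and Lower Bounds

### 5.1 Rate of Convergence

Put
$$R=\frac{K+d}{nJ}+\frac{d_0\min(L,d_0J)}{n^2J}.$$

**Theorem 1 (Upper bound).** Under Assumptions 1–3, there is an event $\Omega$ with $P(\Omega^c)\le ne^{-cn}$ such that
$$E\big(1_\Omega\|\Delta\|^2\big)\le CR,\qquad E\big(1_\Omega\|\hat\beta(\hat\eta)-\beta\|^2\big)\le C\big(n^{-1}+\rho^2+R\big).$$
The constants depend only on those in Assumption 2. In a balanced trial, $\Omega$ is the whole sample space.

**Theorem 2 (Lower bound).** Fix $n,J,T$, a space $\Theta$ as in Section 4.2, and $d_0,d,L$ in the ranges of Assumption 3. There are a unit-effect trial and a class satisfying Assumption 3 for which every least squares first stage has
$$P\big(\|\hat\beta(\hat\eta)-\beta\|^2\ge cR\big)\ge c,$$
where $c>0$ is an absolute constant.

**Remark 1.** Take $L=\infty$ and $n\to\infty$, and ask for guarantees that hold throughout Assumptions 1–3. Since $K\le J$ and $d\le Jd_0$, the theorems give two exact conditions.

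- When $\rho\to0$, consistency is guaranteed if and only if $d_0=o(n)$.
- For any $K_n\ge1$, the rate $O_p(K_n/n+\rho^2)$ is guaranteed if and only if $d=O(K_nJ)$ and $d_0=O(\sqrt{nK_n})$.

Thus the rate $n^{-4/5}$ of Yu and Qian requires $d_0=O(n^{3/5})$, however long the trial. Their regularity conditions are in a supplement that we have not examined, so we do not claim that their theorems are false. Our results show what such conditions must exclude.

**Remark 2.** The term $n^{-1}$ is familiar from mean estimation on a common grid (Cai and Yuan, 2011). The contribution here is $R$. Its dependence on $L$ describes finite precision. If $d_0$ thresholds are each stored to $b\le J$ bits, the last term of $R$ becomes $(d_0/n)^2\,b/J$.

### 5.2 The Exact Constant in Long Trials

Fix a class $\mathcal H$ of $[-\frac12,\frac12]$-valued functions on $\mathcal X$, with finite pseudo-dimension and order dimension $m$. Call it *two-valued* if its only values are $\pm\frac12$. Consider first stages
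$$\hat\eta(j,t,H_{ij})=\hat h_t(x_{ij}),\qquad \hat h_t\in\mathcal H,$$
where $x_{ij}\in\mathcal X$ is a covariate in $H_{ij}$. For given $n,J,T,\Theta$, let $\Delta^*$ be the supremum of $E\|\Delta\|$ over all balanced trials and all rules for choosing the $\hat h_t$.

**Theorem 3 (Exact constant).** Along any sequence with $nK/J\to0$,
$$\limsup n\Delta^*\le m.$$
If $\mathcal H$ is two-valued and $m\ge1$, then for all $n$ and $J$, least squares in some unit-effect trial has
$$nE\|\Delta\|\ge m\{1-(1-1/m)^n\}.$$
Consequently, for two-valued $\mathcal H$, $n\Delta^*\to m$ whenever $n\to\infty$ and $nK/J\to0$.

The main step is a statement about independent martingales. Call a random sequence $(x_1,\xi_1,\dots,x_J,\xi_J)$ *admissible* if each $\xi_j$ lies in $[-1,1]$ and has mean zero given the preceding entries.

**Theorem 4 (At most $m$ participants).** For each $\gamma\in(0,1)$ there are $c,C>0$, depending only on $\mathcal H$ and $\gamma$, such that any $m+1$ independent admissible sequences satisfy
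$$P\Big\{\exists h\in\mathcal H:\ \sum_{j=1}^J\xi_{ij}h(x_{ij})\ge\gamma J\ \text{ for all }i\in[m+1]\Big\}\le Ce^{-cJ}.$$
The sequences need not be identically distributed. If $\mathcal H$ is two-valued, there are $m$ independent admissible sequences with fair signs $\xi_{ij}$ for which, surely, some $h\in\mathcal H$ has $2h(x_{ij})=\xi_{ij}$ for all $i$ and $j$.

**Remark 3.** Independence between participants is essential. If covariates may depend on other participants' past assignments, one threshold can give $E\|\Delta\|\ge(3n)^{-1/2}$ for every $J$. The construction is at the end of Section C.

## 6 Application

Suppose that, for each $\varepsilon>0$, the restriction of $\mathcal H$ to any $N$ points has a supremum-norm $\varepsilon$-cover of size $O(N^s)$. Then $m\le s$, because the definition of $m$ gives $(k+1)^m$ functions that are uniformly separated on $mk$ points.

**Fixed bases.** Combinations of finitely many bounded basis functions with bounded coefficients have covers whose size does not depend on $N$. Hence $m=0$, and their displacement in the regime of Theorem 3 is $o(1/n)$.

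**Fitted split points.** Step functions of one variable with at most $s$ jumps have $m=s$. Covering gives $m\le s$. For the reverse inequality, let the jumps move within $s$ disjoint intervals, with values alternating between $\pm\frac12$. Allowing arbitrary leaf values does not increase $m$.

**Half-spaces.** Two-valued indicators of half-spaces in $\mathbb R^s$ have $m=s$, although their VC dimension is $s+1$. They produce $O(N^s)$ patterns on $N$ points. Conversely, take $x_{ub}$ to be $b$ times the $u$th unit vector, and use the half-spaces $\{z:\sum_uz_u/(a_u+\frac12)\le1\}$.

**Small sets.** Two-valued indicators of sets of at most $s$ integers have VC dimension $s$ and $m=0$. Two classes of equal VC dimension can therefore have displacements of different orders.

## 7 Discussion

The two time indices play different roles in overfitting. The number of minutes does not enter $R$. Additional decision points reduce its first term, but for $L=\infty$ only additional participants reduce the second. In a long, balanced trial, a two-valued VC class can remove the contribution of $m$ participants and asymptotically no more.

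The results have several limits. The lower bounds concern in-sample fitting. If the first stage is fitted on independent data, Theorem 1 applies conditionally to a single function and gives $R\asymp K/(nJ)$. The examples are worst cases and do not show that the published HeartSteps estimates are biased. We treat a prespecified spline space, so knot selection is not covered. Theorem 3 is only an upper bound for general real-valued classes. Finally, the constants in Theorem 4 come from Ramsey theory and are not numerically useful.

## Supplementary Material

### A. A Maximal Inequality

Haussler (1995) bounds the $L_1(\nu)$ packing number of a unit-range class of pseudo-dimension $d$ by $e(d+1)(2e/\varepsilon)^d$, for every probability measure $\nu$. Hence, for $d\ge1$ and $\varepsilon\le1$, the class contains an $L_1(\nu)$ $\varepsilon$-net of size at most
$$(30/\varepsilon)^d.\tag{1}$$

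The first lemma uses a long ghost sample, a device from the theory of $\varepsilon$-nets (Komlós et al., 1992).

**Lemma 1.** Let $Z_1,\dots,Z_n$ be independent with law $P$. Let $\mathcal F$ be a class of $[0,1]$-valued functions containing an $L_1(\nu)$ $\varepsilon$-net of size at most $(\Lambda/\varepsilon)^v$ for all $\nu$ and $\varepsilon\le1$. For an integer $M\ge8$, put $D=\sup_f\{\sum_if(Z_i)-MnPf\}$. Then, for $u\ge0$,
$$P\left[D>3v+\frac{2v\log\{\Lambda n/(v\wedge n)\}+2u}{\log M}\right]\le e^{-u}.$$

*Proof.* Draw an $n\times M$ array of independent variables with law $P$, and obtain $Z_i$ by selecting one entry uniformly from row $i$. Let $X_f$ be the sum of $f$ over the selected entries, and $N_f$ its sum over the whole array. Given the selected entries, $N_f-X_f$ has mean $(M-1)nPf$. With $\lambda=\frac12\log M\ge1$, Jensen's inequality gives
$$Ee^{\lambda D}\le E\exp\{\lambda\sup_f(2X_f-N_f)\}.$$

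Condition on the array, and take a net of radius $(v\wedge n)/(nM)$ for its empirical measure. The quantity $2X_f-N_f$ is a sum with coefficients $\pm1$, so passing to the net changes it by at most $v$. For a fixed $f$, averaging over the selections gives
$$Ee^{2\lambda X_f}\le\exp\{(e^{2\lambda}-1)N_f/M\}\le e^{\lambda N_f}.$$
Thus $Ee^{\lambda D}\le e^{\lambda v}\{\Lambda nM/(v\wedge n)\}^v$. Apply Markov's inequality. ∎

The second lemma is the method of mixtures (de la Peña et al., 2004).

**Lemma 2.** Let $M_f=\sum_sa_{fs}\xi_s$, $f\in F$, be finitely many finite sums with predictable coefficients and martingale differences $|\xi_s|\le1$. If $V_f=\sum_sa_{fs}^2\le V$ for all $f$, where $V$ may be random, then
$$E\max_fM_f^2\le C\|V\|_2\log(2|F|).$$

*Proof.* We may assume $y=\|V\|_2\in(0,\infty)$. Hoeffding's lemma gives $E\exp(\lambda M_f-\lambda^2V_f/2)\le1$. Integrating over $\lambda\sim N(0,1/y)$ shows that
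$$Z=\sum_f(1+V_f/y)^{-1/2}\exp\Big\{\frac{M_f^2}{2(V_f+y)}\Big\}$$
has mean at most $|F|$. By Markov's inequality, $\|\log_+Z\|_2\le\log|F|+\sqrt2$. Also,
$$\max_fM_f^2\le(V+y)(2\log_+Z+V/y).$$
Take expectations and use Cauchy–Schwarz. ∎

**Proposition 1.** Take $n$ independent copies of an admissible sequence. Let $\mathcal F$ be a class of at most $2^L$ functions $h(j,x)\in[-\frac12,\frac12]$. Suppose its pseudo-dimension is at most $d\ge1$, and at most $d_0\ge1$ for each fixed $j$. Write $h_{ij}=h(j,x_{ij})$ and $G(h)=(\sum_i\xi_{ij}h_{ij})_{j\in[J]}$. If $1\le K\le n$, then
$$E\sup_h|\Pi G(h)|^2\le C\{n(K+d)+d_0\min(L,d_0J)\}.$$

*Proof.* Let $\mathcal C$ be a $\frac12$-net of the unit sphere of $\mathbb G$ with at most $5^K$ points. Then $|\Pi z|\le2\max_{w\in\mathcal C}w^\top z$. Reveal the participants one after another, each in time order, so that Lemma 2 applies to the sums $w^\top G(h)$.

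If $d_0>n$, the result follows from Lemma 2 with $V=n$ and from $|G(h)|^2\le n^2J$. Assume now that $d_0\le n$, and put $\ell=\lceil\log(en/d_0)\rceil$.

*Step 1: empirical distances.* Let $P_j$ be the law of $(j,x_{1j})$. For $k\in[\ell]$, define
$$D_{jk}=\sup_{h,h'}\Big\{\sum_i|h_{ij}-h'_{ij}|-8^knP_j|h-h'|\Big\}\ge0,\qquad D_k^*=\max_{w\in\mathcal C}\sum_jw_j^2D_{jk}.$$
By (1), Lemma 1 applies with $\Lambda=60$, $v=2d_0$ and $M=8^k$. It gives $P(kD_{jk}>C_1d_0\ell+u)\le e^{-u}$ for an absolute constant $C_1$.

Put $\tau=C_1d_0\ell+2\log K$. Since $\sum_jw_j^2=1$ and $w_j^2\le\Pi_{jj}$,
$$kD_k^*\le\tau+\sum_j\Pi_{jj}(kD_{jk}-\tau)_+.$$
Each positive part has $L_2$ norm at most $\sqrt2/K$, and $\sum_j\Pi_{jj}=K$. Moreover, $\log K\le\log(en)\le d_0\ell$, because $x\log(en/x)$ increases on $[1,n]$. Therefore
$$\|D_k^*\|_2\le Cd_0\ell/k,\qquad\|D_{j\ell}\|_2\le Cd_0.\tag{2}$$

*Step 2: chaining.* For each $w\in\mathcal C$, define the probability measure $\nu_w=\frac12\sum_j(w_j^2+J^{-1})P_j$. For $0\le k\le\ell$, take a nonrandom $L_1(\nu_w)$ net of radius $64^{-k}$ as in (1), using a single function when $k=0$. Let $\pi_kh$ be the nearest point of this net to $h$; it depends on $w$.

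Suppose $g$ is a difference of two members of $\mathcal F$ with $\nu_w|g|\le65\cdot64^{-k}$, where $k\ge1$. Since $g^2\le|g|$,
$$\sum_{i,j}w_j^2g_{ij}^2\le130\,n8^{-k}+D_k^*.\tag{3}$$
This applies to $g=\pi_kh-\pi_{k-1}h$, and there are at most $e^{C(K+dk)}$ such pairs $(w,g)$. The initial terms $w^\top G(\pi_0h)$ number at most $5^K$ and have $V\le n$. Lemma 2, (2) and (3) give
$$\Big\|\sup_{w,h}|w^\top G(\pi_\ell h)|\Big\|_2\le C\sqrt{nK}+C\sqrt{K+d}\sum_{k=1}^\ell\Big(\sqrt{nk8^{-k}}+\sqrt{d_0\ell}\Big).$$
Since $d_0\ell^3\le Cn$, this is at most $C\sqrt{n(K+d)}$.

*Step 3: the remainder.* Let $g=h-\pi_\ell h$, and note that $n8^{-\ell}\le d_0$. If $L<\infty$, Lemma 2 with (2) and (3) at $k=\ell$ gives
$$E\sup_{w,h}|w^\top G(g)|^2\le Cd_0(K+L).$$
For any $L$, the inequality $|w_j|\le\frac12\sqrt J(w_j^2+J^{-1})$ gives
$$|w^\top G(g)|\le\sum_j|w_j|\big(8^\ell nP_j|g|+D_{j\ell}\big)\le\sqrt J\,n8^{-\ell}+\Big(\sum_jD_{j\ell}^2\Big)^{1/2}.$$
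By (2), the last expression has second moment at most $Cd_0^2J$. Use the smaller of the two bounds, and note that $d_0K\le nK$. ∎

### B. Proof of Theorem 1

Let $\Omega$ be the event that $Q_n(\theta,\theta)\ge\kappa\|\theta\|^2$ on $\Theta$. We use the matrix Chernoff bound (Tropp, 2012): if independent positive semidefinite $N\times N$ matrices have norm at most $r$, and their expected sum has least eigenvalue at least $\mu$, then their sum has least eigenvalue below $\mu/2$ with probability at most $Ne^{-\mu/(8r)}$. Each participant contributes at most $C\|\theta\|^2/n$ to $Q_n(\theta,\theta)$, for every triple $\theta$. Hence $P(\Omega^c)\le ne^{-cn}$.

Put $\zeta_{ij}=I_{ij}W_{ij}(A_{ij}-\tilde p_{ij})$. It is bounded and has mean zero given $H_{ij}$. The normal equations give
$$Q_n(\Delta,\Delta)=-\frac1{nJT}\sum_{i,j,t}\zeta_{ij}\,g_\Delta(j,t,S_{ij})\,\hat\eta(j,t,H_{ij}).$$
Write $g_\Delta=\sum_ff(s)a_f(j,t)$, where $f$ ranges over the scalar features. Each $a_f(\cdot,t)$ belongs to $\mathbb G$, and $\sum_{f,j,t}a_f(j,t)^2=JT\|\Delta\|^2$. On $\Omega$, Cauchy–Schwarz yields
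$$\kappa^2\|\Delta\|^2\le\frac1{n^2JT}\sum_{f,t}\sup_\eta\Big|\Pi\Big(\sum_i\zeta_{ij}f(S_{ij})\eta(j,t,H_{ij})\Big)_{j\in[J]}\Big|^2.$$
Apply Proposition 1 to each term, with $x_{ij}=H_{ij}$ and $\xi_{ij}$ a constant multiple of $\zeta_{ij}f(S_{ij})$. This proves the first bound.

For the second, let $\theta^*$ be the point of $\Theta$ nearest to $\beta$, and put $\delta=\hat\beta(0)-\theta^*$. Define
$$r_{fjt}=\frac1n\sum_i\zeta_{ij}f(S_{ij})\{Y_{ijt}-(A_{ij}-\tilde p_{ij})g_\beta(j,t,S_{ij})\}.$$
Given $H_{ij}$, a summand has mean
$$I_{ij}\tilde p_{ij}(1-\tilde p_{ij})f(S_{ij})\{E(Y_{ijt}\mid H_{ij},A_{ij}=1)-E(Y_{ijt}\mid H_{ij},A_{ij}=0)-g_\beta\}.$$
Thus $Er_{fjt}=0$ by Assumption 1. Positivity and Jensen's inequality give $E(I_{ij}g_\beta^2)\le CEY_{ijt}^2$, so $Er_{fjt}^2\le C/n$. On $\Omega$, the normal equations give
$$\kappa\|\delta\|^2\le Q_n(\beta-\theta^*,\delta)+\|\delta\|\Big(\frac1{JT}\sum_{f,j,t}r_{fjt}^2\Big)^{1/2}.$$
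The first term is at most $C\rho\|\delta\|$. Hence $E(1_\Omega\|\delta\|^2)\le C(\rho^2+n^{-1})$, and the triangle inequality completes the proof. ∎

### C. Proof of Theorem 2 and the Other Lower Bounds

Write $e_{ij}=2A_{ij}-1$. In a balanced trial, the fitted surface is the orthogonal projection of
$$(j,t)\longmapsto\frac2n\sum_ie_{ij}\{Y_{ijt}-\hat\eta(j,t,H_{ij})\}\tag{4}$$
onto $\{g_\theta:\theta\in\Theta\}$. We use unit-effect trials and two-valued classes that do not depend on $t$. Least squares then maximizes $\sum_{i,j}e_{ij}h_{ij}$. The error in the intercept gives
$$\|\hat\beta(\hat\eta)-\beta\|=\|\Delta\|\ge\frac2{nJ}\max_h\sum_{i,j}e_{ij}h_{ij}.\tag{5}$$
We also use the Khintchine inequality $E|\sum_ke_kv_k|\ge(\sum_k|v_k|^2/3)^{1/2}$, for independent fair signs $e_k$ and Euclidean vectors $v_k$.

*The term in $K$.* Take the class consisting of the constant $\frac12$. By (4), $\|\Delta\|=|\Pi(\sum_ie_{ij})_j|/(n\sqrt J)$. Hence $E\|\Delta\|\ge\{K/(3nJ)\}^{1/2}$.

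*The term in $d$.* Divide $[J]$ into $B=\lfloor d/d_0\rfloor$ blocks of length at least $\lfloor J/B\rfloor$. Let the covariates be independent and uniform on $[d_0]$, independently of the assignments. Take all two-valued functions of the pair (block, covariate). There are $Bd_0\in[d/2,d]$ cells, so Assumption 3 holds.

The number $N$ of observations in a cell is binomial with mean $\mu\ge\max\{1,nJ/(2Bd_0)\}$. Hölder's inequality gives $E\sqrt N\ge\mu^{3/2}/(EN^2)^{1/2}\ge\sqrt{\mu/2}$. Choosing the majority sign in each cell in (5) gives $E\|\Delta\|\ge\{d/(24nJ)\}^{1/2}$.

*The last term.* We give each participant the blockwise binary search used for one sequence by Ben-David et al. (2009). Put $b=\min(\lfloor L/d_0\rfloor,J)$, and divide $[J]$ into $b$ consecutive blocks of length at least $\lfloor J/b\rfloor$. Let $s_{ir}$ equal 1 if participant $i$'s signs have a nonnegative sum in block $r$, and 0 otherwise. Define
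$$z_{ir}=2^{b-r}+\sum_{l<r}2^{b-l}s_{il},\qquad z_i^*=\sum_{l\le b}2^{b-l}s_{il}.$$
The number $z_{ir}$ is known before block $r$ begins, and
$$z_{ir}\le z_i^*\iff s_{ir}=1.\tag{6}$$

Give each participant an independent baseline label $U_i$, uniform on $[d_0]$. During block $r$, use the covariate $(U_i,z_{ir})$. Take the class
$$h_a(u,z)=1\{z\le a_u\}-\tfrac12,\qquad a\in\{0,\dots,2^b-1\}^{d_0}.$$
It has pseudo-dimension $d_0$ and at most $2^L$ members.

For each label $u$ that occurs, select the first participant $i$ with that label and set $a_u=z_i^*$. Set the remaining $a_u$ to zero. By (6), a selected participant contributes the sum of the absolute block sums to $2\sum e_{ij}h_{ij}$. Given the labels and the selected participants' data, $h_a$ is fixed, and every other participant contributes mean zero. Hence
$$E\|\Delta\|\ge\frac{d_0\{1-(1-1/d_0)^n\}}{nJ}\,b\sqrt{\lfloor J/b\rfloor/3}\ \ge\ c\,\frac{d_0}n\sqrt{\frac bJ}.$$
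The square of the right side is at least a constant times the last term of $R$.

One of the three constructions has $E\|\Delta\|\ge c\sqrt R$. Theorem 1 gives $E\|\Delta\|^2\le CR$. The Paley–Zygmund inequality now proves Theorem 2. ∎

*Lower bounds in Theorems 3 and 4.* Use the last construction with $m$ labels and $b=J$. Replace $(u,z)$ by the point $x_{uz}$ in the definition of order dimension, with $k=2^J-1$. Each selected participant is fitted perfectly and contributes exactly $J$. Then (5) gives $nE\|\Delta\|\ge m\{1-(1-1/m)^n\}$. Separate least squares fits at each minute maximize the same criterion, so they obey the same bound. For Theorem 4, give label $i$ to sequence $i$.

*Remark 3.* Use one label and $b=J$. Let all participants share one search, driven by the sign of $\sum_ie_{ij}$. By (5) and (6), $E\|\Delta\|\ge(nJ)^{-1}\sum_jE|\sum_ie_{ij}|\ge(3n)^{-1/2}$.

### D. Proof of the Upper Bound in Theorem 4

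Put $q=m+1$. For a finite list $\mathsf w$ of pairs $(x,\xi)\in\mathcal X\times[-1,1]$, let $\langle\mathsf w,h\rangle$ be the average of $\xi h(x)$ over the list. We first show that these averages cannot form $q$ long independent thresholds.

**Lemma 3.** There is an integer $k=k(\mathcal H,\gamma)$ for which no lists $\mathsf w_{ib}$, $(i,b)\in[q]\times[k]$, and functions $h_a\in\mathcal H$, $a\in\{0,\dots,k\}^q$, satisfy
$$\langle\mathsf w_{ib},h_a\rangle\ge\gamma/2\ \text{ if }b\le a_i,\qquad\langle\mathsf w_{ib},h_a\rangle\le\gamma/4\ \text{ if }b>a_i.\tag{7}$$

*Proof.* Suppose such systems exist for every $k$. The functions $(x,\xi)\mapsto\xi h(x)$ satisfy (1). They therefore obey a uniform law of large numbers, uniformly in the sampling distribution (van der Vaart and Wellner, 1996, Theorem 2.8.1). By sampling with replacement, we can replace each list by one of a fixed length $N=N(\mathcal H,\gamma)$, changing all its averages by at most $\gamma/16$. The two cases in (7) remain separated by $\gamma/8$.

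Partition $[-\frac12,\frac12]$ into finitely many intervals, called cells, of length at most $\gamma/32$. Color each tuple of pairs $(u_i<v_i)_{i\in[q]}$ from $[k]$ by recording, for every $i$:

- the cells of the $N$ values of $h_v$ on $\mathsf w_{iu_i}$;
- the cells of the $N$ values of $h_u$ on $\mathsf w_{iv_i}$.

The number of colors does not depend on $k$. The product Ramsey theorem (Graham et al., 1990) states that, for any prescribed size and all large $k$, there are sets $B_1,\dots,B_q\subset[k]$ of that size such that all tuples with $u_i,v_i\in B_i$ have the same color.

Take the size to be $2k'+3$, and relabel each $B_i$ in increasing order as $\{0,\dots,2k'+2\}$. For $a\in\{0,\dots,k'\}^q$ and $b\in[k']$, put
$$h_a'=h_{(2a_1+1,\dots,2a_q+1)},\qquad\mathsf w_{ib}'=\mathsf w_{i,2b}.$$
The cell of $h_a'$ at the $s$th point of $\mathsf w_{ib}'$ depends only on $i$, $s$ and whether $b\le a_i$. Indeed, it is recorded in the color of the tuple that pairs $2a_i+1$ with $2b$, and pairs every other $2a_l+1$ with 0 (if $b\le a_i$) or with $2k'+2$ (if $b>a_i$).

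Compare two functions, one with $a_i=1$ and one with $a_i=0$, on the list $\mathsf w_{i1}'$. Their averages differ by at least $\gamma/8$. Since $|\xi|\le1$, their values differ by at least $\gamma/8$ at some position $s_i$. The two cells at that position are at distance at least $\gamma/16$.

Let $x_{ib}$ be the $s_i$th point of $\mathsf w_{ib}'$. If the cell for $b\le a_i$ is the lower one, reverse coordinate $i$ by $b\mapsto k'+1-b$ and $a_i\mapsto k'-a_i$. We obtain the pattern in the definition of order dimension, with length $k'$ and with cell endpoints as levels. There are finitely many choices of levels, so one choice works for arbitrarily large $k'$. This gives $m+1$ independent thresholds, a contradiction. ∎

We now show that a large probability in Theorem 4 would produce a system (7).

*Step 1: fixing blocks.* Take $k$ from Lemma 3, and put $B=\lceil2k/\gamma\rceil$. By enlarging $C$, we may assume $J>2B/\gamma$. Divide time into $B$ consecutive blocks of length $\lfloor J/B\rfloor$, leaving fewer than $B$ times over. If fewer than $k$ blocks of a sequence have average at least $\gamma/2$, then its total is at most
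$$\frac JB\Big(\frac k2+\frac{B\gamma}2\Big)+\frac B2<\gamma J.$$
The event in the theorem is therefore covered by at most $2^{Bq}$ events of the following form. For each sequence, $k$ blocks are specified, and some $h$ has average at least $\gamma/2$ on all $qk$ of them. Fix such an event $\mathcal A$, viewed as a set of $q$-tuples of trajectories.

*Step 2: resampling futures.* Let $\omega_i^k$ be the original $i$th trajectory. For $0\le a<k$, let $\mathcal F_a$ be the $\sigma$-field it generates through the end of its $a$th specified block, with $\mathcal F_0$ trivial. Draw $\omega_i^a$ from the conditional law of the trajectory given $\mathcal F_a$. Make these draws independent given $\omega_i^k$, and make the whole construction independently for each $i$.

For any set $F$ of trajectories with $P(F)>0$, we have $E\{1/P(F\mid\mathcal F_a)\mid F\}\le1/P(F)$. Jensen's inequality gives $E\{\log P(F\mid\mathcal F_a)\mid F\}\ge\log P(F)$. A second application gives
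$$P(\omega_i^0,\dots,\omega_i^k\in F)=P(F)\,E\Big\{\prod_{a<k}P(F\mid\mathcal F_a)\,\Big|\,F\Big\}\ge P(F)^{k+1}.\tag{8}$$

Let $P_l$ be the probability that $\mathcal A$ contains every tuple formed from copies of the first $l$ trajectories and the originals of the others. Condition on all variables except those of sequence $l$. Let $F$ be the set of $l$th trajectories that complete all the required tuples to members of $\mathcal A$. Then $P_{l-1}=E\{P(F)\}$, and (8) gives $P_l\ge E\{P(F)^{k+1}\}\ge P_{l-1}^{k+1}$. Writing $\omega^a=(\omega_1^{a_1},\dots,\omega_q^{a_q})$, we conclude that
$$P\big(\omega^a\in\mathcal A\text{ for all }a\in\{0,\dots,k\}^q\big)\ge P(\mathcal A)^{(k+1)^q}.\tag{9}$$

*Step 3: bounding the same probability from above.* Enumerate $\mathcal H$. Let $h_a$ be the first function witnessing $\omega^a\in\mathcal A$, or a fixed function if there is none. Let $\mathsf w_{ib}$ be the $b$th specified block of the original trajectory $\omega_i^k$.

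If $b\le a_i$, this block is shared with $\omega_i^{a_i}$. On the event in (9), the first half of (7) therefore holds.

If $b>a_i$, condition on $\omega^a$. This fixes $h_a$. The original trajectory after its $a_i$th specified block still has its conditional law given $\mathcal F_{a_i}$. The Azuma–Hoeffding inequality gives
$$P(\langle\mathsf w_{ib},h_a\rangle>\gamma/4)\le\exp(-\gamma^2\lfloor J/B\rfloor/8).$$

By Lemma 3, at least one of these exceptional events occurs whenever the event in (9) does. Hence
$$P(\mathcal A)^{(k+1)^q}\le qk(k+1)^q\exp(-\gamma^2\lfloor J/B\rfloor/8).$$
The integers $q,k,B$ depend only on $\mathcal H$ and $\gamma$. Take roots and sum over the choices of $\mathcal A$. ∎

### E. Proof of the Upper Bound in Theorem 3

Write $|z|_J=|z|/\sqrt J$ and $u_i(h)=\Pi(e_{ij}h(x_{ij}))_{j\in[J]}$, so that $|u_i(h)|_J\le\frac12$. Every fitted surface belongs to $\mathbb G$ for each fixed $t$. Hence (4) gives
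$$n\|\Delta\|\le2\sup_h\Big|\sum_iu_i(h)\Big|_J.\tag{10}$$
Fix $\gamma\in(0,1)$, and let $d\ge1$ bound the pseudo-dimension of $\mathcal H$. All bounds below are uniform over balanced trials.

*Step 1: at most $m$ large contributions.* Let $\mathcal B$ be the event that some $h$ has $|u_i(h)|_J>\gamma$ for $m+1$ participants. For each such participant, there is a vector $w\in\sqrt J\,\mathcal C$ with $\sum_jw_je_{ij}h(x_{ij})\ge\gamma J/2$. Here $\mathcal C$ is the net used in Proposition 1.

Since $\sum_jw_j^2=J$, the terms with $|w_j|>2/\gamma$ contribute at most $\gamma J/4$. The variables
$$\xi_{ij}=(\gamma/2)\,w_j1\{|w_j|\le2/\gamma\}\,e_{ij}$$
therefore satisfy $\sum_j\xi_{ij}h(x_{ij})\ge\gamma^2J/8$. For each fixed $w$, they define an admissible sequence. Theorem 4 and a union bound over participants and vectors give
$$P(\mathcal B)\le(n5^K)^{m+1}Ce^{-cJ}.$$
Since $K+\log n=o(J)$, we have $nP(\mathcal B)\to0$.

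*Step 2: a net that is accurate for all but a few participants.* Put $\alpha=(\gamma/n)^2$ and
$$s_i(h,h')=J^{-1}\sum_j|h(x_{ij})-h'(x_{ij})|.$$
Consider the functions $\min\{1,s_i(h,h')/\alpha\}$ of a whole trajectory. Applying (1) to the time-averaged law of the covariate shows that they satisfy Lemma 1 with $\Lambda=60/\alpha$ and $v=2d$. Take $M=\lceil\Lambda n\rceil$. The resulting variable $D\ge0$ has $P(D>10d+u)\le e^{-u}$. Thus $\|D+1\|_2\le Cd$, with $C$ not depending on $\gamma$.

Choose a nonrandom net $\mathcal H_0\subset\mathcal H$ and a map $\pi:\mathcal H\to\mathcal H_0$ with $Es_i(h,\pi h)\le\alpha/(nM)$. By (1), we can have $L_0=\log_2|\mathcal H_0|\le C_\gamma d\log(2n)$.

By the definition of $D$, for every $h$ at most $D+1$ participants have $s_i(h,\pi h)\ge\alpha$. Every other participant has $|u_i(h)-u_i(\pi h)|_J\le\sqrt\alpha=\gamma/n$.

*Step 3: combining the bounds.* Put
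$$Z_1=\max_{h\in\mathcal H_0}\Big|\sum_iu_i(h)\Big|_J,\qquad Z_2=\max_{h\in\mathcal H_0}\max_i|u_i(h)|_J.$$
Proposition 1 and Lemma 2, respectively, give
$$EZ_1^2\le\frac{C\{n(K+d)+dL_0\}}J\to0,\qquad EZ_2^2\le\frac{C\{K+L_0+\log(2n)\}}J\to0.$$

Outside $\mathcal B$, at most $m$ of the exceptional participants in Step 2 have $|u_i(h)|_J>\gamma$, and each has $|u_i(h)|_J\le\frac12$. Consequently,
$$\sup_h\Big|\sum_iu_i(h)\Big|_J\le Z_1+\gamma+\frac m2+(D+1)(\gamma+Z_2).$$
On $\mathcal B$, the left side is at most $n/2$. Taking expectations in (10) gives $\limsup n\Delta^*\le m+Cd\gamma$, with $C$ absolute. Let $\gamma\to0$. ∎

## References

Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., and Yogev, E. (2021). Adversarial laws of large numbers and optimal regret in online classification. *STOC*.

Alon, N., Livni, R., Malliaris, M., and Moran, S. (2019). Private PAC learning implies finite Littlestone dimension. *STOC*.

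Ben-David, S., Pál, D., and Shalev-Shwartz, S. (2009). Agnostic online learning. *COLT*.

Boruvka, A., Almirall, D., Witkiewitz, K., and Murphy, S. A. (2018). Assessing time-varying causal effect moderation in mobile health. *Journal of the American Statistical Association*, 113.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Annals of Statistics*, 39.

Cattaneo, M. D., Jansson, M., and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. *Review of Economic Studies*, 86.

Cheng, Z., Bell, L., and Qian, T. (2026). Efficient and globally robust causal excursion effect estimation. *Electronic Journal of Statistics*, 20. arXiv:2311.16529.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Annals of Statistics*, 42.

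de la Peña, V. H., Klass, M. J., and Lai, T. L. (2004). Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32.

Graham, R. L., Rothschild, B. L., and Spencer, J. H. (1990). *Ramsey Theory*, 2nd edition. Wiley.

Guingona, V. and Hill, C. D. (2015). On a common generalization of Shelah's 2-rank, dp-rank, and o-minimal dimension. *Annals of Pure and Applied Logic*, 166. arXiv:1307.4113.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69.

Komlós, J., Pach, J., and Woeginger, G. (1992). Almost tight bounds for $\varepsilon$-nets. *Discrete & Computational Geometry*, 7.

Rakhlin, A., Sridharan, K., and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161.

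Shelah, S. (1990). *Classification Theory*, 2nd edition. North-Holland.

Shi, J. and Dempsey, W. (2023). A meta-learning method for estimation of causal excursion effects to assess time-varying moderation. arXiv:2306.16297.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.

Tu, S., Frostig, R., and Soltanolkotabi, M. (2024). Learning from many trajectories. *Journal of Machine Learning Research*, 25.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yu, J. and Qian, T. (2024). Modeling time-varying effects of mobile health interventions using longitudinal functional data from HeartSteps micro-randomized trial. arXiv:2410.15049.
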